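# Stochastic Optimization with Time- and Iterate-Dependent Noise: The Price of Moment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization when the second moment of the gradient oracle is an unknown function of both the iteration and the suboptimality of the query. Zhang, Lin, Das, Sra and Jadbabaie showed that moment estimation exploits noise that depends on the iteration alone, up to an additive noise correction of order $T^{-1/9}$. For the joint problem we give a variational formula that bounds from below the error of every algorithm, even one that knows the noise. We then show that a moving average with self-tuned memory attains this formula, up to logarithmic factors in the initial distance, without knowing the noise. The price is a noise floor that vanishes at the optimum. Under fourth-moment and bounded-variation assumptions, the floor is the fourth root of the suboptimality, and this exponent is optimal. The results hold with high probability and extend to every moment order above two and every order of variation. They also show that the order in which noise levels arrive can change the optimal rate polynomially.

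## 1 Introduction

When the second moment of the stochastic gradients is at most $M^2$, stochastic gradient descent (SGD) reaches error $O(RM/\sqrt T)$ on convex problems, where $R$ bounds the distance to a minimizer. This is optimal in the worst case (Nemirovsky and Yudin, 1983). A single bound $M$, however, ignores that some gradients are far more reliable than others.

Zhang et al. (2020) let the second moment be a deterministic sequence $m_k^2\le M^2$. They assume a bounded fourth moment and a known bound $D^2$ on the total variation of $m_k^2$. Their main result, Theorem 3, states that a variant of RMSProp satisfies, with probability $1/2$,

$$f(\bar x_T)-f^*\le \frac{64R\sqrt T}{\sum_{k=1}^T (m_k+m)^{-1}},\qquad m=4\sqrt{D^2+M^2}\,T^{-1/9}\sqrt{\ln T}. \tag{1}$$

They ask how far the correction $m$ can be reduced, and what happens when the noise also depends on the iterate. These questions are linked, and our aim is to establish the following statement.

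> *Not knowing how the noise changes over time costs as much as one fixed iterate-dependent noise.*

We work with the model

$$\mathbb E\big[\|g_k\|^2\mid\text{past}\big]\le \mu_k\big(f(x_k)-f^*\big)^2, \tag{2}$$

where the functions $\mu_k$ are unknown and may be discontinuous.

**Contributions.** We first define a quantity $\mathcal E(\mu,\rho)$ and prove that it is a lower bound for every $\mu$, even when $\mu$ is known (Theorem 1). Our main result is that one algorithm, which does not know $\mu$, attains $\mathcal E(\max\{\mu,h\},\tilde O(R))$ for an explicit function $h$ with $h(0)=0$ (Theorem 3). The two bounds match for all noise above $h$, up to logarithmic factors in $R$. In the setting of (1), the same algorithm gives a polynomially smaller correction and high probability, without knowing $D$ (Corollary 5). Finally, we give a guarantee that needs no regularity in time (Theorem 7) and show that the exponent of $h$ is optimal (Theorem 8).

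## 2 Motivating observation: time and position interact

Suppose that the oracle becomes accurate for a while, but only near the optimum. An algorithm gains from this period only if it is already near the optimum. The value of a round therefore depends on the progress made in earlier rounds.

Earlier work treats the two dependencies separately. Song et al. (2015) and Condat and Richtárik (2026) design stepsizes for known noise levels that vary over time, and Zhang et al. (2020, 2022) treat unknown levels. Bounds that grow with the suboptimality but do not change over time appear in Grimmer (2019) and Ilandarideva et al. (2023). Kovalev (2026) and Kovalev and Malinovsky (2026) study related generalized Lipschitz conditions. Those models allow unbounded gradients, whereas we keep the global moment bound of Zhang et al.

Throughout, $f$ is a finite convex function on a Euclidean space, $x^*$ is a minimizer, $\|x_1-x^*\|\le R$, and $T\ge2$. We write $\mathbb E_k$ for expectation given everything before the $k$-th answer, including the query $x_k$ and the oracle's past private randomness. The answer $g_k$ satisfies $\mathbb E_kg_k\in\partial f(x_k)$. We put $m_k^2=\mathbb E_k\|g_k\|^2$, which may be random.

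**Assumption 1.** *For known $M$ and $q>2$, we have $m_k\le M$ and $\mathbb E_k\|g_k\|^q\le2M^q$.*

The moment assumption behind (1), read conditionally on the past as in its proof, implies the case $q=4$. Dividing $f$ by $M$, **we take $M=1$** unless $M$ is displayed. The letters $c,C$ denote positive constants that depend only on $q$.

**Definition 1 (noise landscape).** *A landscape is a sequence of nondecreasing functions $\mu_1,\dots,\mu_T:[0,\infty)\to[0,1]$ that are positive on $(0,\infty)$. An oracle obeys $\mu$ if it is unbiased and satisfies (2) for every round, every past and every possible query.*

The noise need not be a function of the suboptimality. The number $\mu_k(s)$ only bounds it on the sublevel set $\{f-f^*\le s\}$.

## 3 The limits of adaptivity under a known landscape

We begin with the idealized case in which $\mu$ is given to the algorithm. Put $G(s)=\min_k\mu_k(s)$.

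**Definition 2.** *A path $\Delta_1\ge\dots\ge\Delta_T>0$ is $\rho$-admissible for $\mu$ if*

$$\sum_{k=1}^T\frac{\Delta_k^2}{\mu_k(\Delta_k)^2}\le\rho^2\qquad\text{and}\qquad\int_0^{\Delta_1}\frac{ds}{G(s)}\le\rho. \tag{3}$$

*Let $\mathcal E(\mu,\rho)$ be the supremum of $\Delta_T$ over these paths, with $\sup\emptyset=0$.*

Informally, an adversary pays $\Delta_k^2/\mu_k(\Delta_k)^2$ to keep the error at $\Delta_k$ during round $k$, and its budget is $\rho^2$. The integral condition says that a function with slope at most $G$ can rise to $\Delta_1$ within distance $\rho$.

**Theorem 1.** *Let $\mu$ be any landscape, let $\Delta$ be $\rho$-admissible, and put $n=1+\lfloor\log_2(\Delta_1/\Delta_T)\rfloor$. Suppose $R\ge23\rho\sqrt n$. In sufficiently high dimension, for every randomized algorithm there are a convex $f$ and an oracle obeying $\mu$ and Assumption 1 on which the output has error at least $\Delta_T$ with probability at least $0.9$.*

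**Corollary 2.** *If each $\mu_k$ is a constant, then $\mathcal E(\mu,\rho)=\rho(\sum_k\mu_k^{-2})^{-1/2}$. No algorithm can guarantee an error below $\frac R{23}(\sum_k\mu_k^{-2})^{-1/2}$.*

Indeed, the first condition in (3) bounds $\Delta_T$ by the stated value. The constant path at this value satisfies both conditions and has $n=1$.

This rate does not depend on the order of the rounds. That changes once the noise also depends on the position.

**Example 1.** Let $R=1$, $q=4$ and $0<a<1/24$, and let $S$ be an interval of $\lceil T^{1-4a}\rceil$ rounds. With $s_0=T^{-1/2+a}$, define

$$\mu_k(s)=\begin{cases}T^{-1/8+a}&\text{if }k\in S\text{ and }s<s_0,\\ 1&\text{otherwise.}\end{cases}$$

Let $T$ be large and let $\rho$ be within a polylogarithmic factor of $1$.

- Suppose $S$ comes first. Take $\Delta_k=s_0$ on $S$ and $\Delta_k=\rho/(2\sqrt T)$ afterwards. The sum in (3) is at most $2T^{-2a}+\rho^2/4$, and the integral is $T^{-3/8}$. By Theorem 1, every algorithm has worst-case error $\tilde\Omega(T^{-1/2})$.
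- Suppose $S$ comes last. Every admissible path has $\Delta_{T-|S|}\le\rho/\sqrt{T-|S|}<s_0$. The rounds in $S$ then force $\mathcal E(\mu,\rho)\le\rho T^{-5/8+3a}$.

The next section attains the second rate without knowledge of $\mu$. Hence no formula that is symmetric in the rounds, such as a harmonic mean or a sum of per-round complexities, describes the joint problem.

## 4 Adaptive methods: moment estimation with self-tuned memory

From now on $\mu$ is unknown. Put

$$\nu=\frac2{q-2},\qquad\kappa=\frac1{1+\nu}=1-\frac2q.$$

The algorithm maintains an estimate $w_k$ of $1/m_k^2$. It has a confidence parameter $\ell\ge2$, and $\Pi$ denotes projection onto the ball of radius $R$ around $x_1$.

**Algorithm 1** Self-tuned SGD $(x_1,R,q,\ell)$

Set $w_1=1$, $z_1=x_1$ and $\gamma=\kappa/\ell$. For $k=1,\dots,T$:

1. Put $W_k=\sum_{i\le k}w_i$ and $x_k=\sum_{i\le k}w_iz_i/W_k$. Query $g_k$ at $x_k$.
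2. Let $y_k$ be $w_kg_k$ clipped to norm at most $\sqrt{W_k/\ell}$.
3. Put $z_{k+1}=\Pi\big(z_k-Ry_k/\sqrt{W_k}\big)$.
4. Put $Z_k=\min\{\|g_k\|^2,w_k^\nu\}$ and $w_{k+1}=w_k+\gamma w_k^{-\nu}(1-w_kZ_k)$.

Return $x_T$.

With $\hat m_k^2=1/w_k$, step 4 is exactly

$$\hat m_{k+1}^2=\beta_k\hat m_k^2+(1-\beta_k)Z_k,\qquad1-\beta_k=\frac{\gamma}{w_k^\nu w_{k+1}}.$$

This is the moving average of RMSProp (Tieleman and Hinton, 2012), with a memory that lengthens as the estimate falls. Other data-dependent decay rules appear in Schaul et al. (2013) and Yuan (2026).

Steps 1–3 use known tools. Querying at the running average is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Ilandarideva et al. (2023) observed that querying at the output points helps under state-dependent noise. Clipping for high-probability bounds follows Nazin et al. (2019) and Gorbunov et al. (2020).

We need regularity in time only. For $p>0$, the *$p$-variation* of a sequence $(a_k)$ is the maximum of $\sum_i|a_{k_{i+1}}-a_{k_i}|^p$ over $k_1<k_2<\cdots$.

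**Assumption 2.** *There are $p>0$ and $K\ge0$, both unknown, such that for each $s$ the sequence $k\mapsto\mu_k(s)^2$ has $p$-variation at most $K$.*

The variation assumption behind (1) is the case $p=1$, $K=D^2/M^2$. Define

$$L=\ell+2\ln T,\qquad A=(K+1)L^{1/\kappa},\qquad\omega=2+2p+\frac{2q}{q-2},$$

and the *floor*

$$h(s)=\min\Big\{1,\ \big(As^2/R^2\big)^{1/\omega}\Big\}. \tag{4}$$

Note that $\omega>4$. For $q=4$ and $p=1$ we have $\omega=8$, so $h(s)$ scales as $(s/R)^{1/4}$. We write $\mu\vee h$ for the landscape $\max\{\mu_k(s),h(s)\}$.

**Theorem 3.** *Let the oracle obey $\mu$, and let Assumptions 1 and 2 hold. For $\delta\in(0,1)$, put $N=1+\lfloor2\log_2T\rfloor$ and $\ell=\ln(5N/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$f(x_T)-f^*\le\mathcal E\big(\mu\vee h,\ CR\sqrt{\ell N}\big).$$

The proof does not bound the estimation error $|\hat m_k^2-m_k^2|$. It uses two one-sided properties of step 4, proved in Appendix B. First, $\sum w_k^2m_k^2$ is at most of order $\sum w_k$, whatever the noise does. Second, the weights are large on every sufficiently long quiet interval. The first property makes each query accurate in terms of the weight collected so far. Accurate queries have lower noise, and the second property turns lower noise into more weight.

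### 4.1 Discussion of the convergence rate

The upper and lower bounds involve the same functional.

**Corollary 4.** *For every landscape $\mu$ and every algorithm, even one that knows $\mu$, some instance obeying $\mu\vee h$ and Assumption 1 forces an error of at least $\frac12\mathcal E(\mu\vee h,cR/\sqrt{\ln T})$ with probability at least $0.9$.*

Thus, on every landscape that satisfies Assumption 2 and lies above $h$, Algorithm 1 is minimax optimal up to logarithmic factors in the radius. Both orderings in Example 1 are of this kind, with $p=K=1$, because $h(s_0)=\tilde O(T^{-1/8+a/4})$.

When the noise depends on time alone, no factor $\log T$ is lost in the radius. We restore $M$ for the comparison with (1).

**Corollary 5.** *Under the assumptions of (1), let $\delta\le1/2$, $q=4$, $\ell=\ln(5/\delta)$ and $A=(1+D^2/M^2)L^2$. With probability at least $1-\delta$,*

$$f(x_T)-f^*\le CR\sqrt\ell\,\min\left\{\frac{\sqrt T}{\sum_k(m_k+h_1)^{-1}},\ \Big(\sum_k\frac1{m_k^2+h_2^2}\Big)^{-1/2}\right\},$$

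*where $h_1=M(A/T)^{1/6}$ and $h_2=M(A/T)^{1/8}$.*

At $\delta=1/2$ we have $h_1\le Cm$, so the first term implies (1) up to a constant. Zhang et al. reach the exponent $1/6$ in their Theorem 10, but only by assuming that the first and second moments of $\|g_k\|$ are comparable. The second term matches Corollary 2 whenever $\min_km_k\ge h_2$.

| | Zhang et al., Theorem 3 | Algorithm 1 |
|---|---|---|
| Noise depends on | time | time and iterate |
| Moment order | $4$ | any $q>2$ |
| Variation | $p=1$, known bound | any $p$, unknown bound |
| Success probability of one run | $1/2$ | $1-\delta$ |
| Correction in (1) | $T^{-1/9}$ | $T^{-1/6}$ |
| Rate on their Example 1 | $T^{-1/2-\min\{\alpha,1/9\}}$ | $T^{-1/2-\min\{\alpha,1/4\}}$ |

Table 1: Comparison of the guarantees. The last two rows take $q=4$ and omit logarithms. The last row follows from Theorem 7.

The floor also absorbs mild dependence on the iterate, so that only the noise at the optimum matters.

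**Corollary 6.** *In Theorem 3, suppose $\mu_k(s)^2\le\mu_k(0)^2+(s/R)^{4/\omega}$. Then, with probability at least $1-\delta$, the error is at most the positive solution $\varepsilon$ of*

$$\sum_k\frac{\varepsilon^2}{\max\{\mu_k(0),h(\varepsilon)\}^2}=CR^2\ell N.$$

## 5 Extensions and sharpness of Theorem 3

**Removing the variation assumption.** For a nonnegative sequence $a$ and intervals of rounds $J$ and $P$, define

$$\Phi_a(J)=\frac{|J|}{\frac1{|J|}\sum_{k\in J}a_k+L|J|^{-\kappa}},\qquad\mathcal I_P(a)=|P|+\max_{\mathcal J}\sum_{J\in\mathcal J}\Phi_a(J).$$

The maximum is over families $\mathcal J$ of disjoint subintervals of $P$. Let $\mathcal I_t=\mathcal I_{[1,t]}\big((m_k^2)_k\big)$, computed from the second moments that the algorithm actually encounters.

**Theorem 7.** *Suppose only Assumption 1, and fix $I>0$. With probability at least $1-5e^{-\ell}$, every $t\le T$ with $\mathcal I_t\ge I$ satisfies $f(x_t)-f^*\le CR\sqrt{\ell/I}$.*

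The algorithm therefore competes with the best choice of windows in hindsight, in the spirit of variable-bandwidth estimation (Lepski et al., 1997). In Example 1 of Zhang et al., $m_k=T^{-\alpha}$ on the first fifth of the run. This one window gives the rate $\tilde O(T^{-1/2-\min\{\alpha,\kappa/2\}})$.

**Necessity of the floor.** A noisy oracle can imitate a quiet one for a limited time, which leads to the following bound.

**Theorem 8.** *Fix $p>0$, $q>2$ and $R=1$. For infinitely many $T$ there are $\eta\asymp T^{-1/(\omega-2)}$ and $\varepsilon=\eta/(32\sqrt T)$ with the following property. For every algorithm there is a one-dimensional instance such that:*

1. *the oracle obeys a landscape of constants $\mu_k\in\{\varepsilon,\eta\}$, and Assumptions 1 and 2 hold with $K=1$;*
2. *$\mu_k=\varepsilon$ in at least $T/16$ rounds;*
3. *the error is at least $\varepsilon$ with probability at least $1/3$.*

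Suppose some algorithm satisfied Theorem 3 at $\delta=1/4$, with a polylogarithmic radius and a floor $\tilde O(s^\theta)$, where $2/\omega<\theta\le1$. On this instance there would be an admissible path with $\Delta_T\ge\varepsilon/2$. The quiet rounds would contribute $\tilde\Omega(T\varepsilon^{2-2\theta})=\tilde\Omega(\varepsilon^{4/\omega-2\theta})$ to the sum in (3). This is a positive power of $T$, a contradiction. So the exponent $2/\omega$ in (4) is optimal for all $p$ and $q$.

The oracle in Theorem 8 has history-dependent moments below a deterministic bound, as Definition 1 allows. We do not claim this lower bound for the narrower model in which every $m_k$ is prescribed exactly.

## 6 Conclusions

When noise depends on both time and position, the attainable error is governed by a budget over decreasing error paths. A scalar moment estimator attains this error above a floor that vanishes at the optimum, and the exponent of the floor cannot be improved.

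Some questions remain. Our upper and lower bounds differ by logarithmic factors in the radius, and Theorem 1 uses nonsmooth functions in high dimension. The algorithm needs $R$, $M$ and $q$. We also do not know whether $\mathcal E(\mu,\cdot)$ is attainable for every known landscape below the floor.

## A Proof of Theorem 1

We hide one vector for each dyadic error level. Taking a maximum over orthogonal pieces goes back to Nemirovsky and Yudin (1983). Hinder and Jiang (2026) use a different, nested construction to obtain hardness at many scales.

**Levels.** Put $\sigma_k=\mu_k(\Delta_k)$. For $j=0,\dots,n-1$, let $s_j=2^{-j}\Delta_1$, let $t_j$ be the last $k\le T$ with $\Delta_k>s_j/2$, and put $I_j=\sum_{k\le t_j}\sigma_k^{-2}$. Then $t_{n-1}=T$ and

$$\sum_js_j^2I_j=\sum_k\sigma_k^{-2}\sum_{j:\,s_j<2\Delta_k}s_j^2\le\frac{16}3\rho^2.$$

Define

$$\psi_j(y)=\int_0^y\Big(\frac2{G(s)}+4\sqrt{I_j}\Big)ds,\qquad\phi_j=\psi_j^{-1},\qquad r_j=2\psi_j(s_j).$$

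By (3), $\psi_j$ is finite. It is a concave increasing bijection of $[0,\infty)$, so $\phi_j$ is convex and increasing. Since $r_j\le4\rho+8s_j\sqrt{I_j}$,

$$\Big(\sum_jr_j^2\Big)^{1/2}\le4\rho\sqrt n+19\rho\le R.$$

**The function.** Write $x=(x^{(0)},\dots,x^{(n-1)})\in(\mathbb R^d)^n$, with the starting point at the origin. Draw the vectors $\theta_j$ independently and uniformly from the centered balls of radii $r_j$. Put

$$f(x)=\max_jf_j(x),\qquad f_j(x)=\phi_j(\|x^{(j)}-\theta_j\|).$$

Then $f^*=0$ is attained at $\theta$, and $\|\theta\|\le R$.

Let $v_j(x)$ be the vector in block $j$ with direction $x^{(j)}-\theta_j$ and length $\big(2/G(f_j(x))+4\sqrt{I_j}\big)^{-1}$. Set $v_j(x)=0$ if $x^{(j)}=\theta_j$. The integrand of $\psi_j$ is nonincreasing, so $v_j(x)\in\partial f_j(x)$. This vector depends on $\theta$ only through $\theta_j$, and

$$\|v_j(x)\|\le\min\Big\{\frac{G(f_j(x))}2,\ \frac1{4\sqrt{I_j}}\Big\}.$$

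**The oracle.** At a query $x$ in round $k$, let $i$ be the smallest index with $f_i(x)=f(x)$. The oracle returns $v_i(x)$, adding $\mathcal N(0,\frac{\sigma_k^2}{4d}\mathrm{Id})$ noise in block $i$ if $f(x)\ge\Delta_k$.

Noise is added only when $\sigma_k\le\mu_k(f(x))$, so the oracle obeys $\mu$. The $L^q$ norm of an answer is at most $1+o(1)$ as $d\to\infty$, so Assumption 1 holds for large $d$.

**Reduction.** Call the output $x_{T+1}$ and put $\Delta_{T+1}=\Delta_T$. We bound the probability that $f(x_k)<\Delta_k$ for some $k\le T+1$. An oracle that always adds the noise agrees with ours until the first such $k$, so we may analyze that oracle instead. We also record the index $i$ with each answer.

If $f(x_k)<\Delta_k$, choose $j$ with $s_j/2<\Delta_k\le s_j$. Then the event

$$E_j=\big\{\|x_k^{(j)}-\theta_j\|<r_j/2\text{ for some }k\le t_j+1\big\}$$

occurs.

**Change of measure.** Fix $j$. Let $\mathbb P$ be the joint law of $\theta$, the algorithm's seed and the first $t_j$ answers. Define $\mathbb Q$ in the same way with two changes: each index $i$ is drawn uniformly, and the Gaussian answer has mean $0$ when $i=j$. For $i\ne j$ its mean remains $v_i(x_k)$.

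Under $\mathbb Q$ the queries are independent of $\theta_j$. Comparing volumes gives $\mathbb Q(E_j)\le(T+1)2^{-d}$. The likelihood ratio of round $k$ has conditional second moment under $\mathbb Q$ at most

$$n\exp\big(4d\|v_j(x_k)\|^2/\sigma_k^2\big)\le n\exp\big(d/(4I_j\sigma_k^2)\big).$$

Multiplying over $k\le t_j$ gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le n^Te^{d/4}$. By Cauchy–Schwarz,

$$\mathbb P(E_j)^2\le(T+1)\,n^T\,(e^{1/4}/2)^d.$$

For large $d$ the probabilities of the events $E_j$ sum to at most $0.1$. Some fixed $\theta$ therefore has the required property. ∎

## B Key lemmas

This section uses only Assumption 1. We need three standard inequalities of the type in Freedman (1975). Let $X_k\in[0,b]$ be adapted, and let $\xi_k$ be martingale differences with $|\xi_k|\le b$. Each of the following holds with probability at least $1-e^{-v}$:

$$\sum\mathbb E_kX_k\le2\sum X_k+2bv, \tag{5}$$

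$$\sum X_k\le2\sum\mathbb E_kX_k+bv, \tag{6}$$

$$\sum_{k\le t}\xi_k\le\frac1b\sum_{k\le t}\mathbb E_k\xi_k^2+bv\quad\text{for all }t. \tag{7}$$

They follow from the maximal inequality for nonnegative supermartingales. For (5) and (6), use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. For (7), use $e^x\le1+x+x^2$ on $[-1,1]$.

**Deterministic properties of the weights.** Since $0\le Z_k\le w_k^\nu$,

$$(1-\gamma)w_k+\gamma w_k^{-\nu}\le w_{k+1}\le w_k+\gamma w_k^{-\nu}.$$

The left side equals $1$ at $w_k=1$. It increases on $[1,\infty)$ because $\gamma(1+\nu)\le1/2$. By induction,

$$1\le w_k\le k,\qquad\tfrac12\le w_{k+1}/w_k\le\tfrac32.$$

For $u\in\{\nu,1+\nu,2+\nu\}$, the mean value theorem therefore gives

$$w_{k+1}^u-w_k^u=\theta\,\gamma\,w_k^{u-1-\nu}(1-w_kZ_k)\quad\text{for some }\theta\in[c,C].$$

The three choices of $u$ yield, with $C_1$ depending only on $q$,

$$w_{k+1}^\nu-w_k^\nu\ge\gamma\,(c/w_k-CZ_k), \tag{8}$$

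$$w_{k+1}^{1+\nu}-w_k^{1+\nu}\le C_1\gamma, \tag{9}$$

$$w_{k+1}^{2+\nu}-w_k^{2+\nu}\le\gamma\,(Cw_k-cw_k^2Z_k). \tag{10}$$

Summing (10) and using $w_{t+1}\ge w_1=1$, we obtain for all $t$

$$\sum_{k\le t}w_k^2Z_k\le CW_t,\qquad w_t^{2+\nu}\le1+CW_t/\ell. \tag{11}$$

Note that $w_k$, $W_k$, $z_k$ and $x_k$ are determined before $g_k$ is drawn.

**Lemma 9 (the weights are not too large).** *For $B>0$, let $V(B)=\sum_{k\le T:\,W_k\le B}w_k^2m_k^2$. For each $u\ge1$, we have $V(B)\le CuB$ with probability at least $1-e^{-u\ell}$.*

*Proof.* If $B\le\ell$, then (11) gives $w_k\le C$ in every term, so $V(B)\le CB$.

Let $B>\ell$ and put $X_k=w_k^2Z_k\mathbf 1\{W_k\le B\}$. By (11), $X_k\le CB/\ell$ and $\sum X_k\le CB$. Thus (5) gives $\sum\mathbb E_kX_k\le CuB$ with the stated probability. Since $\nu(q/2-1)=1$,

$$m_k^2-\mathbb E_kZ_k\le\frac{\mathbb E_k\|g_k\|^q}{(w_k^\nu)^{q/2-1}}\le\frac2{w_k}.$$

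Hence $V(B)\le\sum\mathbb E_kX_k+2B$. ∎

**Lemma 10 (the weights are not too small).** *With probability at least $1-e^{-\ell}$, we have $W_t\ge c\,\mathcal I_t$ for all $t\le T$.*

*Proof.* Write $\Phi$ for $\Phi_a$ with $a_k=m_k^2$. Since $W_t\ge t$, it suffices to prove $\sum_{k\in J}w_k\ge c\,\Phi(J)$ for all intervals $J$.

For $J$ of length $n$, put $b=(2C_1\gamma n)^\kappa$, so that $b^\nu\le Cn^{1-\kappa}$. Apply (6) with $v=L$ to each of the at most $T^2$ intervals. With probability at least $1-e^{-\ell}$, all of them satisfy

$$\sum_{k\in J}\min\{\|g_k\|^2,b^\nu\}\le2\sum_{k\in J}m_k^2+b^\nu L. \tag{12}$$

If $n=1$, then $\Phi(J)\le1\le w_k$. Otherwise let $J'$ consist of the last $\lceil n/2\rceil$ rounds of $J$. There are two cases.

*Some $k\in J'$ has $w_k>b$.* By (9), every $i\in J\setminus J'$ has $w_i^{1+\nu}\ge C_1\gamma n$. Thus $w_i\ge c(n/\ell)^\kappa\ge cn^\kappa/L$. There are at least $n/3$ such rounds, and $\Phi(J)\le n^{1+\kappa}/L$, so the claim follows.

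*Every $k\in J'$ has $w_k\le b$.* Then $Z_k\le\min\{\|g_k\|^2,b^\nu\}$ on $J'$. Summing (8) over $J'$ and using (12) gives

$$\sum_{k\in J'}\frac1{w_k}\le C\sum_{k\in J'}Z_k+\frac{C(3b/2)^\nu}\gamma\le C\Big(\sum_{k\in J}m_k^2+Ln^{1-\kappa}\Big)=\frac{Cn^2}{\Phi(J)}.$$

By Cauchy–Schwarz, $\sum_{J'}w_k\ge(n/2)^2/\sum_{J'}w_k^{-1}\ge c\,\Phi(J)$. ∎

**Lemma 11 (weight implies accuracy).** *Fix $I>0$. With probability at least $1-4e^{-\ell}$, every $t\le T$ with $W_t\ge I$ satisfies $f(x_t)-f^*\le C_0R\sqrt{\ell/I}$, where $C_0$ depends only on $q$.*

*Proof.* Write $e_k=f(x_k)-f^*$, $\nabla_k=\mathbb E_kg_k$ and $W_0=0$. Step 1 gives $w_k(z_k-x_k)=W_{k-1}(x_k-x_{k-1})$. By convexity,

$$W_ke_k-W_{k-1}e_{k-1}\le w_k\langle\nabla_k,x_k-x^*\rangle+W_{k-1}\langle\nabla_k,x_k-x_{k-1}\rangle=w_k\langle\nabla_k,z_k-x^*\rangle.$$

Summing over $k\le t$,

$$W_te_t\le\underbrace{\sum\langle y_k,z_k-x^*\rangle}_{\text{regret}}+\underbrace{\sum\langle\mathbb E_ky_k-y_k,z_k-x^*\rangle}_{\text{martingale}}+\underbrace{\sum\langle w_k\nabla_k-\mathbb E_ky_k,z_k-x^*\rangle}_{\text{bias}}.$$

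For $j\in\mathbb Z$, put $B_j=2^jI$ and $u_j=1+|j|$. We use Lemma 9, (6) and (7) at most once for each $j$, each with failure probability $e^{-u_j\ell}$. Since $\ell\ge2$, the total failure probability is at most $3\sum_je^{-u_j\ell}\le4e^{-\ell}$.

Lemma 9 gives $V(B_j)\le Cu_jB_j$ for all $j$. Hence, for $j\ge0$,

$$S_j:=\sum_{k:\,W_k\le B_j}\frac{w_k^2m_k^2}{\sqrt{W_k}}\le\sum_{i\le j}\frac{V(B_i)}{\sqrt{B_{i-1}}}\le Cu_j\sqrt{B_j}.$$

We bound the three terms for all $t$ with $W_t\le B_j$, using $\|z_k-x^*\|\le2R$.

*Regret.* With $\eta_k=R/\sqrt{W_k}$, the projection step gives

$$\langle y_k,z_k-x^*\rangle\le\frac{\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2}{2\eta_k}+\frac{\eta_k}2\|y_k\|^2.$$

The stepsizes decrease, so summation as in Zinkevich (2003) bounds the regret by $2R\sqrt{W_t}+\frac R2\sum\|y_k\|^2/\sqrt{W_k}$. The variables $\mathbf 1\{W_k\le B_j\}\|y_k\|^2/\sqrt{W_k}$ are at most $\sqrt{B_j}/\ell$. By (6), their sum is at most $2S_j+u_j\sqrt{B_j}$.

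*Martingale.* Multiply the increments by $\mathbf 1\{W_k\le B_j\}$. They are then bounded by $b=4R\sqrt{B_j/\ell}$, and their conditional variances sum to at most $4R^2V(B_j)$. By (7), this term is at most $CRu_j\sqrt{\ell B_j}$.

*Bias.* Clipping a vector $y$ at norm $\tau$ moves it by at most $\|y\|^2/\tau$. Thus $\|w_k\nabla_k-\mathbb E_ky_k\|\le w_k^2m_k^2\sqrt{\ell/W_k}$, and this term is at most $2R\sqrt\ell\,S_j$.

Together these give $W_te_t\le CRu_j\sqrt{\ell B_j}$. If $W_t\ge I$, take the least $j\ge0$ with $W_t\le B_j$. Then $W_t\ge B_j/2$, so

$$e_t\le CR(1+j)2^{-j/2}\sqrt{\ell/I}\le C_0R\sqrt{\ell/I}.\qquad∎$$

**Lemma 12 (from variation to windows).** *If a nonnegative sequence $(a_k)_{k\in P}$ on an interval $P$ has $p$-variation at most $K$, then for every $r>0$,*

$$\sum_{k\in P}\frac1{a_k+r^2}\le2\,\mathcal I_P(a)+2Ar^{-\omega}.$$

*Proof.* For $r\ge1$ the left side is at most $|P|$. For $r<1$, cut $P$ into blocks of length $n=\lceil(L/r^2)^{1/\kappa}\rceil$ and at most one shorter block. Then $Ln^{-\kappa}\le r^2$.

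Consider a full block $J$ on which $a$ oscillates by at most $r^2$. The denominator of $\Phi_a(J)$ is at most $2(a_k+r^2)$ for each $k\in J$. This block therefore contributes at most $2\Phi_a(J)$.

At most $Kr^{-2p}$ blocks oscillate by more than $r^2$. Together with the short block, they contribute at most

$$(Kr^{-2p}+1)\frac n{r^2}\le2(K+1)L^{1/\kappa}r^{-2p-2/\kappa-2}=2Ar^{-\omega}.\qquad∎$$

## C Proofs of Theorems 3 and 7

*Proof of Theorem 7.* Apply Lemma 10, and then Lemma 11 with $cI$ in place of $I$. ∎

*Proof of Theorem 3.* We construct an admissible path that lies above the errors of the algorithm.

We have $1\le W_k\le T^2$. Apply Lemma 11 with $I=2^j$ for $j=0,\dots,N-1$, and apply Lemma 10. All conclusions hold with probability at least $1-(4N+1)e^{-\ell}\ge1-\delta$. We work on this event.

Let $\bar\Delta$ be the maximum of $f-f^*$ on the ball of radius $R$ around $x_1$. The ball contains every $x_k$, so we may assume $\bar\Delta>0$. Put

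$$\Delta_k=\min\Big\{\bar\Delta,\ C_0R\sqrt{\ell\,2^{-\lfloor\log_2W_k\rfloor}}\Big\}.$$

This path is positive and nonincreasing, and it takes at most $N$ values. It satisfies

$$f(x_k)-f^*\le\Delta_k,\qquad\Delta_k^2W_k\le2C_0^2R^2\ell. \tag{13}$$

It remains to check (3) for the landscape $\mu\vee h$.

*The sum.* Let $P$ be a maximal interval on which the path has a constant value $s$, and let $t$ be its last round. Put $a_k=\mu_k(s)^2$. By (2), (13) and monotonicity of $\mu_k$, we have $m_k^2\le a_k$ on $P$. Hence $\mathcal I_P(a)\le\mathcal I_t\le CW_t$.

If $h(s)<1$, then $Ah(s)^{-\omega}=R^2/s^2$. Lemma 12 with $r=h(s)$ and (13) give

$$\sum_{k\in P}\frac{s^2}{\max\{a_k,h(s)^2\}}\le2s^2\sum_{k\in P}\frac1{a_k+h(s)^2}\le Cs^2W_t+4R^2\le CR^2\ell.$$

If $h(s)=1$, the left side equals $s^2|P|\le s^2W_t\le CR^2\ell$. Adding over the at most $N$ intervals bounds the sum in (3) by $CR^2\ell N$.

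*The integral.* Let $\varphi$ be the restriction of $f-f^*$ to the segment from $x^*$ to a maximizer in the ball, parametrized by arc length. The segment has length at most $2R$, and $\varphi$ is convex and nondecreasing.

For every $x$ and $k$, the oracle's mean is a subgradient at $x$ of norm at most $\mu_k(f(x)-f^*)$. Therefore $\varphi'\le G(\varphi)$ wherever $\varphi$ is differentiable. Substituting $s=\varphi(u)$ on the set where $\varphi>0$ gives

$$\int_0^{\bar\Delta}\frac{ds}{G(s)}\le2R.$$

Replacing $\bar\Delta$ by $\Delta_1$ and $\mu$ by $\mu\vee h$ can only reduce the integral.

The path is thus $CR\sqrt{\ell N}$-admissible for $\mu\vee h$, and (13) completes the proof. ∎

## D Proofs of the corollaries

*Proof of Corollary 4.* Let $\rho=cR/\sqrt{\ln T}\le R$. For $s\le R$ we have $h(s)\ge\sqrt{s/R}$. Hence the constant path $\rho^2/(4RT)$ is $\rho$-admissible for $\mu\vee h$.

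Choose an admissible path with $\Delta_T\ge\frac12\mathcal E(\mu\vee h,\rho)\ge\rho^2/(8RT)$. By (3), $\Delta_1\le\rho$, so $\Delta_1/\Delta_T\le8T\sqrt{\ln T}/c$. For a sufficiently small absolute constant $c$, this gives $23\rho\sqrt n\le R$, and Theorem 1 applies. ∎

*Proof of Corollary 5.* Take $M=1$ and $\omega=8$. Here $\mathcal I=\mathcal I_T\ge T$ is deterministic, so Theorem 7 bounds the error by $CR\sqrt{\ell/\mathcal I}$. With $r=(A/\mathcal I)^{1/8}\le h_2$, Lemma 12 gives

$$\sum_k\frac1{m_k^2+r^2}\le4\mathcal I. \tag{14}$$

This proves the second bound.

For the first bound we show that $\sum_k(m_k+h_1)^{-1}\le C\sqrt{T\mathcal I}$. If $r\le h_1$, this follows from (14) and Cauchy–Schwarz.

Suppose $r>h_1$. By the same argument, the rounds with $m_k>r$ contribute at most $\sqrt{8T\mathcal I}$. By (14), there are at most $8r^2\mathcal I$ other rounds, and each contributes at most $1/h_1$. Finally,

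$$\Big(\frac{r^2\mathcal I}{h_1}\Big)^2=\frac{A\mathcal I}{r^4h_1^2}\le\frac{A\mathcal I}{h_1^6}=T\mathcal I.\qquad∎$$

*Proof of Corollary 6.* For $s\le R$ we have $(s/R)^{4/\omega}\le h(s)^2$, and for $s>R$ we have $h(s)=1$. In both cases,

$$\max\{\mu_k(s),h(s)\}^2\le2\max\{\mu_k(0),h(s)\}^2.$$

The function $s\mapsto s/\max\{\mu_k(0),h(s)\}$ increases continuously from $0$ to $\infty$. So every $\rho$-admissible path for $\mu\vee h$ satisfies

$$\sum_k\frac{\Delta_T^2}{\max\{\mu_k(0),h(\Delta_T)\}^2}\le2\rho^2.$$

The claim follows from Theorem 3. ∎

## E Proof of Theorem 8

Hiding a change of mean in rare large values is a classical device (Bahadur and Savage, 1956; Devroye et al., 2016). Here we also choose the spike probabilities so that the quiet blocks reveal nothing about the minimizer.

For a large integer $n$, put

$$\eta=n^{-\kappa/2},\qquad B=\lceil\eta^{-2p}\rceil,\qquad T=nB,\qquad H=\eta\sqrt n=n^{1/q},\qquad\pi=\frac1{4n}.$$

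Then $T\asymp\eta^{-(\omega-2)}$. Let $\varepsilon=\eta/(32\sqrt T)$.

**The instance.** Draw a uniform sign $\chi$, and let $f_\chi(x)=\varepsilon|x+\chi|$ with starting point $0$. The oracle generates a sequence $\zeta_k$ without regard to the queries. It returns $\zeta_k$ if $|x_k|<1$, and the exact subgradient $\varepsilon\operatorname{sign}(x_k)$ otherwise.

Split the rounds into $B$ blocks of length $n$, and give each block an independent uniform sign $\beta$. A block with $\beta=\chi$ is *quiet* with probability $1/4$, independently of the others. All remaining blocks are *loud*.

In a quiet block, $\zeta_k=\chi\varepsilon$. In a loud block, $\zeta_k$ is either $\beta\varepsilon$ or a *spike* $\pm H$, according to the following rules.

- If $\beta=-\chi$, each round is a spike with probability $\pi$. A spike has mean $\chi(2-\pi)\varepsilon/\pi$.
- If $\beta=\chi$, a spike has mean $\chi\varepsilon$. Put $S_i=(1-\pi)^i$, which is at least $3/4$ for $i\le n$. If the block has had no spike yet, its $i$-th round is a spike with probability $\pi_i=\pi S_{i-1}/(S_{i-1}-\frac14)\le\frac32\pi$. After the first spike, the probability is $\pi$.

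The sign of a spike has mean at most $8n\varepsilon/H=1/(4\sqrt B)$ in absolute value, so these laws exist.

**Validity.** Fix $\chi$, the block signs and the block types. In every case $\mathbb E_k\zeta_k=\chi\varepsilon$. In a loud block,

$$\mathbb E_k\zeta_k^2\le\varepsilon^2+\tfrac38\eta^2\le\eta^2,\qquad\mathbb E_k|\zeta_k|^q\le\varepsilon^q+\tfrac38\le2.$$

The oracle therefore satisfies Assumption 1. It obeys the landscape equal to $\varepsilon$ on quiet blocks and $\eta$ on loud blocks. The $p$-variation of $\mu_k^2$ is at most $(B-1)\eta^{2p}\le1$.

**Indistinguishability.** Now average over the block types. A block with $\beta=\chi$ has no spike in its first $i$ rounds with probability

$$\frac14+\frac34\prod_{j\le i}(1-\pi_j)=\frac14+\frac34\prod_{j\le i}\frac{S_j-1/4}{S_{j-1}-1/4}=S_i.$$

Thus, for either value of $\chi$, the spike indicators are independent Bernoulli$(\pi)$ variables, independent of the uniform block signs.

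Given the block signs and spike times, only the signs of the spikes carry information about $\chi$, and they are independent. Two signs with means $u$ and $v$ have Kullback–Leibler divergence at most $(u-v)^2/(1-v^2)$. Here this is at most $4/(15B)$. The expected number of spikes is $B/4$, so the two laws of $(\zeta_k)$ have divergence at most $1/15$. By Pinsker's inequality, their total variation distance is below $1/5$.

Since $f_+(x)+f_-(x)\ge2\varepsilon$ for all $x$, every algorithm has error at least $\varepsilon$ with probability at least $2/5$, averaged over the construction. The number of quiet blocks is Binomial$(B,1/8)$, so it is at least $B/16$ with probability tending to one. For large $n$, both events occur together with probability at least $1/3$. Hence some fixed choice of $\chi$, block signs and block types has at least $B/16$ quiet blocks and failure probability at least $1/3$. ∎
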